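# Learning detection times in undirected networks from the cascades of a single initiator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors for the early detection of harmful cascades are placed with the help of a diffusion model, whose parameters must be learned from past cascades. However, the next cascade may start far from all recorded ones, and most edges may never have been seen to transmit. We show that both difficulties can be overcome for the continuous-time susceptible-infected model on any connected undirected network with $n$ nodes, whatever its degrees and infection rates. Suppose first that the records show who infected whom. Then $O(\varepsilon^{-2}k\sqrt n\log^2 n)$ complete cascades, which may all start at the same node, determine with high probability the expected detection time from every initiator to every set of at most $k$ sensors, within a factor $1\pm\varepsilon$. For uniformly random initiators, $\sqrt n$ improves to $n^{1/3}$. The maximum likelihood estimator attains both bounds, and for bounded $k$ both are optimal up to the logarithmic factor. If only infection times are recorded, polynomially many cascades from one initiator still suffice, and $\Omega(n^{2/3})$ can be necessary. The single-initiator guarantees fail for directed networks and for discrete time with a coarse clock.

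## 1. Introduction

A disease, a computer virus or a rumor does less damage when it is noticed early. Since only a few nodes of a network can be monitored, one looks for a small sensor set that cascades reach quickly. Zhou et al. [1] formulated this as the *detection time minimization* (DTM) problem in a susceptible-infected (SI) model. They stressed that initiators change over time, and they left open how to learn the model from cascade data.

These two issues interact. A recorded cascade tests an edge only while exactly one of its endpoints is infected. If past cascades reach both endpoints at nearly the same moment, the edge is hardly tested, although it may be an important shortcut for a new initiator. It is therefore unclear whether any number of cascades depending only on $n$ can prepare us for a change of initiator.

In this paper we answer this question for the continuous-time form of the model on undirected networks. The randomness of the cascade itself supplies the missing exploration. Wherever the cascade starts, the infection times of two nodes differ on average by at least a $1/(800\sqrt n)$ fraction of the expected time needed to travel between them. We show that this amount of testing is enough to learn detection times, long before the network itself can be recovered.

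### 1.1. Related work

The sensor placement methods in [1,2] take a model or a set of scenarios as given. Sadeh et al. [3] bound the number of full simulations needed for influence maximization. A full simulation describes the spread from every node at once, whereas an observed cascade describes the spread from one.

Network inference usually aims to recover the edges from infection times. Gomez-Rodriguez et al. [4] gave a convex likelihood method for continuous time. Netrapalli and Sanghavi [5] proved recovery bounds under independent seeding and correlation decay. Daneshmand et al. [6] did so under an incoherence condition involving the distribution of initiators. For equal rates, uniform initiators and maximum degree $d_{\max}$, Abrahao et al. [7] showed that $O(nd_{\max}\log n)$ cascades suffice, and that this is nearly necessary on dense graphs. Even when infectors are recorded, seeing every edge of a dense graph takes $\Omega(n)$ cascades.

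Other work learns only what a later task needs. Narasimhan et al. [8] predict influence for seeds drawn from the training distribution. Zhang et al. [9] maximize influence from cascades with independently chosen seeds. Mossel and Sridhar [10] identify high-degree nodes from few cascades.

By contrast, our main bounds place no condition on degrees, rates or the location of the recorded initiators. They give relative accuracy for initiators that never appear in the data. We know of no earlier guarantee of this kind.

Several ideas in the proofs come from elsewhere. Theorem 1 combines the competing infections of Häggström and Pemantle [11] with the method of proving fluctuations by a small change of rates, developed in general form by Chatterjee [12]. Proposition 5 follows the importance sampling principle of graph sparsification [13], with a stopped martingale in the style of [14]. Mercier et al. [15] observed experimentally that sparsification can preserve epidemic behavior.

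### 1.2. Our contributions

All positive results concern continuous-time SI cascades on connected undirected networks, observed until every node is infected. A cascade is *traced* if its record includes who infected whom.

- We prove a lower bound on the gap between the infection times of two nodes, valid for every initiator (Theorem 1).
- We show that $O(\varepsilon^{-2}k\sqrt n\log^2n)$ traced cascades, from any initiators fixed in advance, give all detection times for at most $k$ sensors within $1\pm\varepsilon$. For uniform initiators, $n^{1/3}$ replaces $\sqrt n$ (Theorem 2 and Corollary 1).
- We show that a least squares fit to the infection times of polynomially many untraced cascades from one initiator gives all detection times, for sensor sets of every size (Theorem 3).
- We prove that the exponents $1/2$ and $1/3$ are optimal, even for choosing three sensors within a constant factor. Without tracing, the single-initiator exponent is at least $2/3$ (Theorem 4).

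Section 2 formulates the problem, and Section 3 studies how long an edge is tested. Sections 4 and 5 treat traced and untraced cascades. Section 6 gives lower bounds, Section 7 contains the deferred proofs, and Section 8 concludes. Table 1 lists the main notation.

**Table 1.** Major variables.

| Variable | Description |
|---|---|
| $n$, $N$ | numbers of nodes and of recorded cascades |
| $\lambda_e$ | infection rate of the pair $e$ |
| $\lambda(A,B)$, $\lambda(\partial A)$ | total rate between disjoint sets $A,B$, and between $A$ and its complement |
| $d(a,b)$, $\rho(a,b)$ | distance in a snapshot, and its expectation |
| $B(a,r)$ | nodes within distance $r$ of $a$ in a snapshot |
| $\tau_q$, $D_q(\lambda)$ | detection time for a query $q$, and its expectation |
| $\Delta_e$ | time for which exactly one endpoint of $e$ is infected |

## 2. Problem formulation

### 2.1. Cascade model

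Let $V$ be a set of $n\ge2$ nodes. A network assigns a rate $\lambda_e\ge0$ to each unordered pair $e$. The pairs with positive rate are its edges, and we assume that they form a connected graph.

A cascade starts with one infected node. While exactly one endpoint of $e$ is infected, the infection crosses $e$ at rate $\lambda_e$. Infected nodes stay infected. This is the limit of the discrete model of [1] with symmetric infection probabilities $h\lambda_e$, as the step length $h$ tends to zero.

As in [1], there is an equivalent description by *snapshots*. Give each edge an independent exponential length of rate $\lambda_e$, and let $d$ be the shortest-path distance. By memorylessness, the infection times $(t_v)$ of a cascade from $s$ have the law of $(d(s,v))$. The same holds for a cascade started from a set. We write $\rho(a,b)=\mathbb E\,d(a,b)$, and $\rho_e=\rho(a,b)$ for $e=\{a,b\}$. Since $d(a,b)$ is at most the length of $e$,
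$$\lambda_e\rho_e\le1. \tag{1}$$

### 2.2. Detection time learning problem

A *query* $q=(u,S,T)$ consists of an initiator $u$, a nonempty sensor set $S$ and a horizon $T\in(0,\infty]$. Define
$$\tau_q=\min\{d(u,S),T\},\qquad D_q(\lambda)=\mathbb E\,\tau_q .$$
Queries with $u\in S$ have value zero in every network, and we ignore them. For a prior $\pi$ and a horizon $T_{\max}$, the DTM objective is $D(S)=\sum_u\pi(u)D_{(u,S,T_{\max})}(\lambda)$.

We observe $N$ independent complete cascades, without knowing the edges or the rates. An *untraced* record contains the infection times. A *traced* record also contains the infector of each node. An estimate $\hat\lambda$ is *$\varepsilon$-accurate* on $q$ if
$$|D_q(\hat\lambda)-D_q(\lambda)|\le\varepsilon D_q(\lambda).$$

We use two elementary propositions, proved in Section 7.1. The first is standard.

**Proposition 1.** Write $\tau=\tau_q$ and $D=D_q(\lambda)$.

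1. $\mathbb P(\tau\le t)\le t/D$.
2. $\mathbb E\tau^2\le2D^2$ and $\mathbb P(\tau>t)\le2e^{-t/(3D)}$.
3. If two rate vectors satisfy $\mu\ge\nu/c$ with $c\ge1$, then $D_q(\mu)\le cD_q(\nu)$.

For $e=\{a,b\}$, the time saved by making $e$ instantaneous is
$$G_e=\big(\tau_q-\min\{d(u,a)+d(b,S),\ d(u,b)+d(a,S)\}\big)_+ .$$
By the triangle inequality, $G_e\le\min\{\tau_q,d(a,b)\}$.

**Proposition 2.** Increasing $\lambda_e$ by $z>0$ decreases $D_q$ by an amount $J$ with
$$\tfrac z2\,\mathbb EG_e^2-\tfrac{z^2}6\,\mathbb EG_e^3\le J\le\tfrac z2\,\mathbb EG_e^2. \tag{2}$$
The function $D_q$ is continuous on connected networks and continuously differentiable in the positive rates. Moreover,
$$\frac{\partial D_q}{\partial\lambda_e}=-\tfrac12\mathbb EG_e^2,\qquad \tfrac12\sum_e\lambda_e\mathbb EG_e^2\le D_q(\lambda). \tag{3}$$

## 3. Exposure of an edge

The *exposure* of $e=\{a,b\}$ in a cascade from $s$ is
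$$\Delta_e=|t_a-t_b|=|d(s,a)-d(s,b)|.$$
It is at most $d(a,b)$. To bound it from below, we reverse the point of view and let two infections from $a$ and $b$ race toward $s$. If the exposure were almost always small, a short head start would decide this race. We show that a short head start is statistically hard to notice.

### 3.1. Preparations

Fix $s$ and $a\ne b$. For disjoint sets $A,B$ put $\varphi(A,B)=\mathbb P(d(s,A)<d(s,B))$, and put $\varphi(A,B)=0$ if they intersect. Let $(A_x)_{x\ge0}$ and $(B_y)_{y\ge0}$ be the infected sets of two *independent* cascades from $a$ and $b$.

**Proposition 3.** For all $x,y\ge0$,
$$\mathbb P\big(d(s,a)-d(s,b)<x-y,\ \ d(a,b)>x+y\big)=\mathbb E\,\varphi(A_x,B_y). \tag{4}$$

**Proof.** If $d(a,b)>x+y$, the balls $B(a,x)$ and $B(b,y)$ are disjoint. Fix disjoint sets $A\ni a$ and $B\ni b$, and consider the event
$$F=\{B(a,x)=A,\ B(b,y)=B,\ d(a,b)>x+y\}.$$
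Condition on the lengths of the edges inside $A$ and inside $B$. For $v\in A$, let $c_v$ be $x$ minus the distance from $a$ to $v$ within $A$. Define $c_v$ on $B$ in the same way with $y$ and $b$, and put $c_v=0$ elsewhere.

The event $F$ occurs exactly when all $c_v\ge0$ and every remaining edge $\{v,w\}$ is longer than $c_v+c_w$. If all $c_v\ge0$, its conditional probability is
$$\prod_{v\in A,\,w\notin A}e^{-\lambda_{vw}c_v}\ \prod_{v\in B,\,w\notin B}e^{-\lambda_{vw}c_v}.$$
The two factors are the conditional probabilities of $B(a,x)=A$ and of $B(b,y)=B$. They depend on disjoint sets of lengths, so
$$\mathbb P(F)=\mathbb P(A_x=A)\,\mathbb P(B_y=B).$$

It remains to show that, given $F$, the inequality $d(s,a)-x<d(s,b)-y$ has probability $\varphi(A,B)$. This is immediate if $s\in A\cup B$, so assume otherwise. Given $F$, the excesses of the remaining lengths over $c_v+c_w$ are independent exponentials with the original rates. Consider paths from $s$ that meet $A\cup B$ only at their last node. Let $\alpha$ and $\beta$ be the least total excess of such a path ending in $A$ and in $B$, respectively. Then $\mathbb P(\alpha<\beta\mid F)=\varphi(A,B)$, and ties have probability zero.

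Suppose $\alpha<\beta$. We have $d(s,a)\le\alpha+x$. A path from $s$ to $b$ that meets $B$ before $A$ has length at least $\beta+y$. One that first meets $A$, at a node $v$, has length at least $\alpha+d(v,b)>\alpha+y$. Thus $d(s,a)-x<d(s,b)-y$. The case $\beta<\alpha$ gives the reverse inequality. Summing over $A,B$ proves (4). □

**Proposition 4.** For $\eta>0$ and an integer $m\ge1$, the total variation distance between the laws of $A_x$ and $A_{(1+\eta)x}$ is at most
$$\eta\sqrt m/2+\mathbb P(|A_x|>m).$$

**Proof.** The set $A_{(1+\eta)x}$ has the law of the infected set at time $x$ when all rates are multiplied by $1+\eta$. This change preserves the law of the order of infection. Given that order, each waiting time contributes $\eta-\ln(1+\eta)\le\eta^2/2$ to the relative entropy.

By Pinsker's inequality, the first $\min\{m,n-1\}$ infections of the two processes, together with their times, can be coupled to agree except with probability $\eta\sqrt m/2$. If they agree and $|A_x|\le m$, the infected sets at time $x$ coincide. □

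### 3.2. The lower bound of exposure

**Theorem 1.** For every connected undirected network, every pair $e=\{a,b\}$ and every initiator $s$,
$$\mathbb E\Delta_e\ge\frac{\rho_e}{800\sqrt n}.$$
If $s$ is uniformly random, then $\mathbb E\Delta_e\ge\rho_e/(1200\,n^{1/3})$.

**Proof.** Put $r=\rho_e/20$. Let $m\ge1$ be an integer with
$$\mathbb P(|B(a,r)|>m)\le\tfrac12, \tag{5}$$
and put $h=r/(10\sqrt m)$. For a fixed $s$, write $Y=d(s,a)-d(s,b)$. Apply (4) with $y=r+h$, first for $x=r+2h$ and then for $x=r$:
$$\mathbb P(Y<h)\le\mathbb E\varphi(A_{r+2h},B_y)+\mathbb P\big(d(a,b)\le2r+3h\big),$$
$$\mathbb P(Y<-h)\ge\mathbb E\varphi(A_r,B_y).$$
By Proposition 4 with $\eta=2h/r$, the two expectations differ by at most $0.1+0.5$. By Proposition 1(1), $\mathbb P(d(a,b)\le2r+3h)\le0.115$. Hence $\mathbb P(|Y|<h)<3/4$, and
$$\mathbb E\Delta_e\ge\frac h4=\frac{\rho_e}{800\sqrt m}. \tag{6}$$
Taking $m=n$ proves the first claim.

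For the second, take $m=\lceil n^{2/3}\rceil\le2n^{2/3}$. If (5) holds, then (6) gives the claim. Otherwise, since $\mathbb P(d(a,b)\le3r)\le0.15$, with probability at least $0.35$ we have both $|B(a,r)|>m$ and $d(a,b)>3r$. On this event every $s\in B(a,r)$ satisfies $d(s,b)-d(s,a)>r$. Therefore $\mathbb E\Delta_e\ge0.35\,(m/n)\,r\ge\rho_e/(60n^{1/3})$. □

## 4. Learning from traced cascades

### 4.1. Preparations

An edge exposed for a total time $X_e$ transmits about $\lambda_eX_e$ times. Estimating its rate thus requires $X_e\gg1/\lambda_e$. The next proposition shows that for detection times it is enough to have $X_e\gg\rho_e$, which can be far less.

**Proposition 5.** There is an absolute constant $C_0$ with the following property. Let $\mathcal Q$ be a finite nonempty family of queries, let $0<\varepsilon\le1/2$, and let
$$M\ge C_0\,\varepsilon^{-2}\ln n\,\ln(n|\mathcal Q|).$$
For each edge fix a number $X_e\ge M\rho_e$. Let $\tilde\lambda_e=P_e/X_e$, where the $P_e$ are independent Poisson variables with means $\lambda_eX_e$. Then, with probability at least $1-1/(4n)$, the network $\tilde\lambda$ is $\varepsilon$-accurate on all of $\mathcal Q$.

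**Proof.** See Section 7.2. □

### 4.2. The learning algorithm

Algorithm 1 is the usual maximum likelihood estimator for traced data.

**Algorithm 1.**

1. For each pair $e$, count the recorded transmissions $n_e$ across $e$, in either direction.
2. Let $Y_e$ be the sum of the exposures of $e$ over the $N$ cascades.
3. Output $\hat\lambda_e=n_e/Y_e$.

We consider two ways of generating the data. For *fixed initiators*, the $N$ initiators form an arbitrary sequence chosen in advance, possibly constant, and we put $\kappa=\sqrt n$. For *uniform initiators*, they are independent and uniform on $V$, and we put $\kappa=n^{1/3}$.

**Theorem 2.** There is an absolute constant $C$ such that the following holds for every connected undirected network, every finite nonempty family $\mathcal Q$ of queries and every $\varepsilon\in(0,1)$. Given
$$N\ge C\,\kappa\,\varepsilon^{-2}\ln n\,\ln(n|\mathcal Q|)$$
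traced cascades, the output of Algorithm 1 is $\varepsilon$-accurate on all of $\mathcal Q$ with probability at least $1-1/n$.

**Proof.** It suffices to prove accuracy $5\varepsilon$ for $\varepsilon\le1/5$. Put $X_e=\mathbb EY_e$ and $M=N/(2400\kappa)$. Theorem 1 gives $X_e\ge2M\rho_e$.

*The total exposures are concentrated.* Fix an edge $e=\{a,b\}$ and one cascade, and abbreviate $\Delta=\Delta_e$, $\rho=\rho_e$ and $d=d(a,b)$. Let $K=C_1\ln n$, where $C_1$ is a large constant. For $|\theta|\le1/(K\rho)$, the inequality $\Delta\le d$ gives
$$\mathbb E\big[\Delta^2e^{|\theta|\Delta}\big]\le 3K\rho\,\mathbb E\Delta+\mathbb E\big[d^2e^{d/(K\rho)};\,d>K\rho\big]\le4K\rho\,\mathbb E\Delta .$$
Here the tail term is at most $\rho^2/(1200n)\le\rho\,\mathbb E\Delta$, by Proposition 1(2) and Theorem 1. It follows that
$$\mathbb Ee^{\theta\Delta}\le\exp\big((\theta+2K\rho\theta^2)\,\mathbb E\Delta\big).$$
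Multiplying over the independent cascades and taking $\theta=\pm\varepsilon/(4K\rho)$, we get
$$\mathbb P(|Y_e-X_e|>\varepsilon X_e)\le2\exp\big(-\varepsilon^2M/(4K)\big).$$
For large $C$, with probability at least $1-1/(2n)$, every edge therefore satisfies
$$(1-\varepsilon)X_e\le Y_e\le(1+\varepsilon)X_e. \tag{7}$$

*The estimate lies between two Poisson networks.* Give each edge an independent Poisson process $P_e(\cdot)$ of rate $\lambda_e$. Let its clock run only while the edge is exposed, and do not reset it between cascades. Each arrival is a transmission. By memorylessness, this generates the data with the correct law, and $n_e=P_e(Y_e)$. Define
$$\lambda_e^\pm=\frac{P_e((1\pm\varepsilon)X_e)}{(1\pm\varepsilon)X_e},\qquad c=\frac{1+\varepsilon}{1-\varepsilon}.$$
Under (7) we have $\lambda^-/c\le\hat\lambda\le c\lambda^+$, with all three equal to zero on non-edges.

The numbers $X_e$ are deterministic, so Proposition 5 applies to both $\lambda^-$ and $\lambda^+$. By Proposition 1(3), with probability at least $1-1/n$ every $q\in\mathcal Q$ satisfies
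$$\frac{1-\varepsilon}{c}\,D_q(\lambda)\le D_q(\hat\lambda)\le c\,(1+\varepsilon)\,D_q(\lambda).$$
Both factors lie within $5\varepsilon$ of one. □

**Corollary 1.** Fix $k$ and $T_{\max}$. Given $O(\varepsilon^{-2}k\kappa\ln^2n)$ traced cascades, the following holds with probability at least $1-1/n$. For every prior and every set $S$ of at most $k$ sensors, the DTM objective in the learned network is within $1\pm\varepsilon$ of $D(S)$. In particular, an $\alpha$-approximate placement for the learned network is $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate for the true one.

**Proof.** Apply Theorem 2 to the at most $n^{k+1}$ queries $(u,S,T_{\max})$, and average over $u$. □

**Example 1.** The learned network has fewer than $nN$ edges. On a complete graph with arbitrary positive rates, and with $k$ and $\varepsilon$ fixed, the sample of Corollary 1 assigns rate zero to almost every edge. Its detection times are nevertheless accurate.

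## 5. Learning from untraced cascades

Without tracing, a transmission cannot be attributed to an edge. We instead show that the data determine the total rate across every cut.

### 5.1. Preparations

**Proposition 6.** Suppose that $|\hat\lambda(\partial U)-\lambda(\partial U)|\le\zeta\lambda(\partial U)$ for all $U\subseteq V$, where $\zeta\le1/2$. Then every query satisfies
$$|\ln D_q(\hat\lambda)-\ln D_q(\lambda)|\le6n\zeta.$$

**Proof.** See Section 7.3. □

**Proposition 7.** For every initiator, and for $a\in U$ and $b\notin U$,
$$\mathbb P(|t_a-t_b|\le h)\le4h\,\lambda(\partial U).$$

**Proof.** Almost surely the shortest paths from the initiator $s$ form a tree. The tree path from $a$ to $b$ contains an edge $e$ of the cut, and $e$ lies on exactly one of the shortest paths from $s$ to $a$ and to $b$.

Suppose it lies on the path to $a$, and let $w_e$ be its length. Then $t_b$ equals the distance to $b$ with $e$ deleted, and $t_a-w_e$ equals the distance to $a$ with $e$ given length zero. Neither of these two distances depends on $w_e$. So $|t_a-t_b|\le h$ confines $w_e$ to an interval of length $2h$ determined by the other lengths. This has probability at most $2h\lambda_e$. Sum over $e$ and over the two cases. □

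### 5.2. The least squares algorithm

For a cascade, let $v_1,\dots,v_n$ be the nodes in order of infection. For $1\le i<n$, put $I_i=\{v_1,\dots,v_i\}$ and $g_i=t_{v_{i+1}}-t_{v_i}$. For a candidate network $\mu$ and a node $v\notin I_i$, define
$$\ell_{i,v}(\mu)=\big(g_i\,\mu(I_i,v)-2\cdot\mathbf 1[v=v_{i+1}]\big)^2 .$$
Put $\ell_{i,v}=0$ for $v\in I_i$.

**Algorithm 2.** Output a rate vector $\hat\lambda\ge0$ that minimizes the sum of $\ell_{i,v}$ over all $i$, all $v$ and all recorded cascades.

This is a convex quadratic program that uses only infection times.

**Theorem 3.** There is a polynomial $p$ such that the following holds for every connected undirected network, every node $s$ and every $\varepsilon\in(0,1)$. Given $N\ge p(n,1/\varepsilon)$ untraced cascades from $s$, with probability at least $1-1/n$ the output of Algorithm 2 is $\varepsilon$-accurate on all queries simultaneously.

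**Proof.** Put $\delta=\hat\lambda-\lambda$, $\Lambda_i=\lambda(\partial I_i)$ and $\eta=\varepsilon/(640n^6)$. Section 7.4 shows that, for polynomial $N$, with probability at least $1-1/n$ the output has this property: a fresh cascade from $s$ satisfies
$$|\delta(I_i,v)|\le\eta\Lambda_i\quad\text{for all } i \text{ and all } v\notin I_i \tag{8}$$
with probability at least $3/4$. Fix such an output, and fix any nonempty proper subset $U$ of $V$.

The fresh cascade has each of two further properties with probability at least $3/4$.

- The sum $\sum_i\Lambda_ig_i$ is at most $4n$. This follows from Markov's inequality, since each term has mean one.
- Any two nodes on opposite sides of $U$ are infected more than $1/(4n^2\lambda(\partial U))$ apart. This follows from Proposition 7, since there are at most $n^2/4$ such pairs.

Hence some outcome has all three properties. In this outcome, whenever $v_i$ and $v_{i+1}$ lie on opposite sides of $U$,
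$$\Lambda_i\le4n/g_i\le16n^3\lambda(\partial U). \tag{9}$$

Split $v_1,\dots,v_n$ into maximal runs on one side of $U$, ending at indices $i_1<i_2<\cdots$. Put $i_0=0$ and $I_0=\emptyset$. Let $W_j$ be the set of nodes that come after run $j$ and lie on the side opposite to it. Counting each pair across the cut at its earlier endpoint gives
$$\delta(\partial U)=\sum_j\big(\delta(I_{i_j},W_j)-\delta(I_{i_{j-1}},W_j)\big).$$
The last set $W_j$ is empty, so (8) and (9) apply to every nonzero term. Therefore
$$|\delta(\partial U)|\le2n\cdot n\cdot\eta\cdot16n^3\lambda(\partial U)=\frac{\varepsilon}{20n}\,\lambda(\partial U).$$
This inequality no longer involves the fresh cascade, so it holds for every $U$. Proposition 6 completes the proof. □

## 6. Lower bounds

In this section $\kappa=\sqrt n$ refers to cascades that all start at one given node, and $\kappa=n^{1/3}$ refers to uniform initiators.

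**Theorem 4.** There is a constant $c>0$ such that the following holds for all large $n$, all $0<\varepsilon\le1/42$ and all $\alpha\ge1$. Consider a procedure that succeeds with probability at least $2/3$ on every connected undirected network with $n$ nodes.

1. To estimate $\rho(a,b)$ for one given pair within $1\pm\varepsilon$ from traced cascades, it needs $N\ge c\kappa/\varepsilon^2$.
2. To choose three sensors within a factor $\alpha$ of the optimum from traced cascades, for a given prior and $T_{\max}=\infty$, it needs $N\ge c\kappa/\alpha$.
3. To perform the first task from untraced cascades with one initiator, it needs $N\ge cn^{2/3}/\varepsilon^2$.

**Proof.** Take a center $s$ with four arms, each a path of $L$ edges of rate one, ending at $a,b,a',b'$. Attach the remaining nodes to $s$ as leaves. If all cascades start at $s$, let $L=\lfloor n/5\rfloor$. For uniform initiators, let $L=\lfloor n^{2/3}\rfloor$.

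Add a shortcut $e=\{a,b\}$ of rate $\beta/L$, where $\beta\ge0$. From an initiator outside its two arms, its exposure is at most the difference of the two arm lengths, whose mean is at most $\sqrt{2L}$. From any initiator its mean exposure is at most $2L$. A uniform initiator lies on the two arms with probability $2L/n$. So in both settings
$$\mathbb E\Delta_e/L=O(1/\kappa). \tag{10}$$

*Part 1.* Let $Z$ be the length of the route from $a$ to $b$ through $s$. Then
$$f(\beta):=\frac{\rho(a,b)}L=\int_0^\infty e^{-\beta x}\,\mathbb P(Z>Lx)\,dx .$$
Proposition 1(1) gives $\mathbb P(Z>L)\ge1/2$. For $\beta\in[1,2]$ we thus have $f\le1$ and $-f'\ge\frac12\int_0^1xe^{-2x}dx\ge1/14$. With $\eta=42\varepsilon$, this yields $f(1+\eta)\le(1-3\varepsilon)f(1)$. A successful estimate therefore distinguishes $\beta=1$ from $\beta=1+\eta$. By Pinsker's inequality, the relative entropy between the two laws of the data must be at least $2/9$.

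For two Markov chains whose transitions have rates $h\le h'$, the relative entropy of the first with respect to the second is
$$\mathbb E\int\sum\Big(h\ln\frac h{h'}+h'-h\Big)dt\ \le\ \mathbb E\int\sum\frac{(h'-h)^2}{2h}\,dt, \tag{11}$$
where the sum runs over the available transitions. In a traced cascade only transmission across $e$ contributes. By (10), one cascade gives at most $\eta^2\mathbb E\Delta_e/(2L)=O(\varepsilon^2/\kappa)$, and the claim follows.

*Part 2.* Let the prior be uniform on the four tips, and put $\beta=2\alpha$. Place the shortcut either at $\{a,b\}$ or at $\{a',b'\}$. In both networks the optimum is at most $L/(4\beta)$, since one can monitor all tips except one end of the shortcut.

Any three sensors miss an entire arm. They cost at least $L/4$ in the network where that arm has no shortcut. So no placement is $\alpha$-approximate for both networks, and the two laws of the data must be at total variation distance at least $1/3$. Couple each network with the one that has no shortcut. By (10), the records differ with probability $O(N\beta/\kappa)$, and the claim follows.

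*Part 3.* Extend the first two arms by one edge of rate $1/w$, where $w=L^{2/3}$, and let $a,b$ be the new tips. The argument about $f$ in Part 1 is unchanged. The transitions in (11) are now infections of nodes. Their rates differ only at $a$ and $b$, by $\eta/L$, while the shortcut is exposed.

Consider the period in which $a$ is infected and $b$ is not. Let $R_a$ and $R_b$ be the lengths of the two arms without their last edges, and let $W$ be the length of the last edge to $a$.

- Before the arm neighbor of $b$ is infected, $h=1/L$. This phase has expected length at most $\mathbb E(R_b-R_a-W)_+\le\mathbb E(R_b-R_a)^2/(2w)=L/w$.
- Afterward $h\ge1/w$, and this phase has expected length at most $w$.

Adding the symmetric case, (11) is at most $\eta^2(1/w+w^2/L^2)=2\eta^2L^{-2/3}$ per cascade. □

We finally show why the positive results do not extend to the model of [1] in full generality.

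**Proposition 8.** Suppose all cascades start at one node, and we want all expected pairwise detection times within 10 percent. In directed networks, no finite number of traced cascades suffices in general. In the discrete-time model of [1], $2^{\Omega(n)}$ traced cascades can be necessary, even on undirected networks with infection probability $1/2$ on every edge.

**Proof.** In a directed network, the rate of an edge into the initiator never affects the data.

For discrete time, join each of $s,a,b$ to all of the other $m=n-3$ nodes. With probability at least $1-2(3/4)^m$, a cascade from $s$ infects both $a$ and $b$ at step two, so it never tests a possible edge $\{a,b\}$. Yet the expected time from $a$ to $b$ is at least $2$ without that edge, and at most $3/2+o(1)$ with it. □

## 7. Some detailed proofs

### 7.1. Proofs of Propositions 1 and 2 in Section 2.2

At time $t$ the cascade restarts from a set containing $u$, and enlarging the initial set cannot delay detection. Hence
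$$\mathbb P(\tau>t+t')\le\mathbb P(\tau>t)\,\mathbb P(\tau>t').$$
Integrating over $t'$ gives $D\le t+\mathbb P(\tau>t)D$, which is part 1 of Proposition 1. Integrating over both variables gives $\mathbb E\tau^2/2\le D^2$. Iterating $\mathbb P(\tau>2D)\le1/2$ gives the tail bound. For part 3, realize the lengths as $\xi_e/\mu_e$ and $\xi_e/\nu_e$ with the same unit exponentials $\xi_e$.

For Proposition 2, increasing $\lambda_e$ by $z$ is the same as adding a parallel edge with an independent exponential length $w$ of rate $z$. This decreases $\tau_q$ by $(G_e-w)_+$. So
$$J=\mathbb E\int_0^{G_e}(1-e^{-zx})\,dx,$$
which implies (2). By the common realization above and dominated convergence, $D_q$ and $\mathbb EG_e^2$ are continuous on connected networks. Thus $D_q$ has continuous right partial derivatives $-\mathbb EG_e^2/2$, and is continuously differentiable in the positive rates.

Finally, Proposition 1(3) gives $D_q(c\lambda)\ge D_q(\lambda)/c$ for $c\ge1$. Differentiating at $c=1$ proves the inequality in (3). □

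### 7.2. Proof of Proposition 5 in Section 4.1

Add all queries $(a,\{b\},\infty)$ to $\mathcal Q$. Let $P_e(\cdot)$ be independent Poisson processes of rates $\lambda_e$. We interpolate from $\lambda$ to $\tilde\lambda$ by
$$\mu_e(\theta)=(1-\theta)\lambda_e+P_e(\theta X_e)/X_e,\qquad0\le\theta\le1 .$$
For $\theta<1$ this network is connected. Let $\theta^*$ be the infimum of the times at which it fails to be $\varepsilon$-accurate on some query in the enlarged family, or $1$ if there is no such time.

Fix a query $q$ and write $D=D_q(\lambda)$. Below, $\mathbb E_\mu$ is the expectation over a snapshot of the current network $\mu=\mu(\theta)$, and $\theta<\theta^*$. Then $\mathbb E_\mu\tau_q\le2D$, and $\mathbb E_\mu d(a,b)\le2\rho_e$ for every $e=\{a,b\}$. Proposition 1(2) and the Cauchy–Schwarz inequality give
$$\tfrac12\mathbb E_\mu G_e^2\le\tfrac12\mathbb E_\mu[\tau_q\,d(a,b)]\le4D\rho_e. \tag{12}$$

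*Continuous part.* Between arrivals, $D_q(\mu(\theta))$ increases at rate
$$\Gamma(\theta)=\tfrac12\sum_e\lambda_e\mathbb E_\mu G_e^2 .$$
Since $\mu\ge(1-\theta)\lambda$, inequality (3) gives $\Gamma\le2D/(1-\theta)$. Inequalities (1) and (12) give $\Gamma\le2n^2D$. Hence
$$\int_0^{\theta^*}\Gamma\,d\theta\le2D(1+2\ln n)\le8D\ln n. \tag{13}$$

*Jumps.* At rate $\lambda_eX_e$, the rate $\mu_e$ rises by $1/X_e$, and $D_q(\mu)$ falls by some amount $J_e$. By (2) and (12),
$$0\le J_e\le4D/M,\qquad\sum_e\lambda_eX_eJ_e\le\Gamma. \tag{14}$$

*Drift.* The net drift $\gamma=\Gamma-\sum_e\lambda_eX_eJ_e$ satisfies, by (2),
$$0\le\gamma\le\sum_e\frac{\lambda_e\,\mathbb E_\mu G_e^3}{6M\rho_e}.$$
Let $K=C_1\ln n$ with $C_1$ large. Splitting according to whether $d(a,b)\le K\rho_e$ gives
$$\mathbb E_\mu G_e^3\le K\rho_e\,\mathbb E_\mu G_e^2+\mathbb E_\mu\big[\tau_q\,d(a,b)^2;\ d(a,b)>K\rho_e\big].$$
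The last term is at most $D\rho_e^2/n^2$, by the Cauchy–Schwarz inequality and Proposition 1(2). Using (1), we obtain $\gamma\le(K\Gamma+D)/M$. By (13), the total drift is $O(D\ln^2n/M)$. This is at most $\varepsilon D/4$ when $C_0$ is large.

*Fluctuations.* Stopped at $\theta^*$, the process $D_q(\mu(\theta))-D$ is the integrated drift plus a martingale $Z$ starting at zero. By (13) and (14), the jumps of $Z$ are at most $b_0=4D/M$ in size, and its predictable quadratic variation is at most $v_0=32D^2\ln n/M$. Under these two bounds, the continuous-time Freedman inequality [16] states that
$$\mathbb P\big(\sup_\theta|Z(\theta)|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(v_0+b_0x)}\Big).$$
For $x=\varepsilon D/2$ this is at most $2\exp(-\varepsilon^2M/(300\ln n))$.

Take a union bound over the at most $|\mathcal Q|+n^2$ queries. With probability at least $1-1/(4n)$, every relative error stays at most $3\varepsilon/4$ for all $\theta<1$ with $\theta\le\theta^*$. By right continuity, this forces $\theta^*=1$. After the last arrival, $\mu(\theta)$ decreases to $\tilde\lambda$, so monotone convergence extends the bounds to $\theta=1$. □

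### 7.3. Proof of Proposition 6 in Section 5.1

Put $\delta=\hat\lambda-\lambda$ and $\mu=\lambda+\theta\delta$ for $\theta\in[0,1]$. All these networks are connected, and $|\delta(\partial U)|\le2\zeta\mu(\partial U)$. For disjoint sets $A,B$ we have $2\delta(A,B)=\delta(\partial A)+\delta(\partial B)-\delta(\partial(A\cup B))$. Consequently
$$|\delta(A,B)|\le2\zeta\big(\mu(\partial A)+\mu(\partial B)\big). \tag{15}$$

Consider a snapshot of $\mu$, and write $\tau=\tau_q$. The two sums in the definition of $G_e$ add up to at least $2\tau$, so at most one of them is below $\tau$. If that one is $d(u,a)+d(b,S)$, then $G_e^2/2$ is the area of the triangle
$$\{(x,y):x\ge d(u,a),\ y\ge d(b,S),\ x+y<\tau\}.$$
The balls $B(u,x)$ and $B(S,y)$ are disjoint when $x+y<\tau$. Summing over pairs gives
$$\tfrac12\sum_e\delta_eG_e^2=\iint_{x,y\ge0,\ x+y<\tau}\delta\big(B(u,x),B(S,y)\big)\,dx\,dy .$$

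Let $W=\int_0^\infty\mu(\partial B(u,x))\,dx$, and define $W'$ in the same way from $S$. Each is a sum of fewer than $n$ unit exponentials, so each has second moment at most $n^2$. For $0<\theta<1$, equations (3) and (15) and Proposition 1(2) give
$$\Big|\frac{d}{d\theta}D_q(\mu)\Big|\le2\zeta\,\mathbb E_\mu[\tau(W+W')]\le4\sqrt2\,n\zeta\,D_q(\mu).$$
Divide by $D_q(\mu)$ and integrate. □

### 7.4. Proof of property (8) in Section 5.2

Condition on $I_i$, and fix $v\notin I_i$. Put $z_0=\lambda(I_i,v)/\Lambda_i$ and $z=\mu(I_i,v)/\Lambda_i$. The variable $\Lambda_ig_i$ is a unit exponential. It is independent of the event $v_{i+1}=v$, which has probability $z_0$. Hence
$$\mathbb E[\ell_{i,v}(\mu)\mid I_i]=2(z-z_0)^2+4z_0-2z_0^2 .$$
In particular, the conditional mean of $\ell_{i,v}(\lambda)$ is $4z_0-2z_0^2\le2$.

Truncate the loss at a level $H\ge64$. If $z\le10$, the loss has a bounded second moment, so truncation lowers its mean by at most $C_2/H$ for an absolute constant $C_2$. If $z>10$, the loss is at least $64$ whenever $\Lambda_ig_i\ge1$, so its truncated mean exceeds $3$. Averaging over $I_i$, we obtain
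$$\mathbb E\min\{\ell_{i,v}(\mu),H\}\ge\mathbb E\,\ell_{i,v}(\lambda)+\mathbb E\min\{(z-z_0)^2,1\}-C_2/H, \tag{16}$$
where $z=z_0=0$ if $v\in I_i$.

Put $\sigma=\eta^2/(12n^2)$ and $H=\max\{64,C_2/\sigma\}$. For fixed $i$ and $v$, the loss is the square of a linear function of a data vector in $\mathbb R^{n+1}$. Its superlevel sets are unions of two halfspaces, so they have VC dimension $O(n)$. By the VC inequality [17], with probability at least $1-1/(2n^3)$ all their empirical frequencies are within $O(\sqrt{n/N})$ of their probabilities. Integrating over levels, the empirical mean of $\min\{\ell_{i,v}(\mu),H\}$ is within $O(H\sqrt{n/N})$ of its expectation, uniformly in $\mu$.

The variable $\ell_{i,v}(\lambda)$ has bounded variance, so Chebyshev's inequality controls its empirical mean. Thus, once $N$ exceeds a polynomial in $n$ and $1/\varepsilon$, with probability at least $1-1/n$ all these errors are at most $\sigma$, for all $i$ and $v$.

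The total empirical truncated loss of $\hat\lambda$ is at most its total empirical loss, which is at most that of $\lambda$. Summing (16) with $\mu=\hat\lambda$ therefore gives
$$\sum_{i,v}\mathbb E\min\{(z-z_0)^2,1\}\le3n^2\sigma=\eta^2/4,$$
where the expectation is over a fresh cascade. Since $z-z_0=\delta(I_i,v)/\Lambda_i$ for $v\notin I_i$, Markov's inequality shows that (8) holds with probability at least $3/4$. □

## 8. Conclusions and further works

We studied how many observed cascades are needed to learn detection times for continuous-time SI spreading on connected undirected networks. For traced cascades and a bounded number of sensors, the worst-case answer is $\sqrt n/\varepsilon^2$ from a single initiator and $n^{1/3}/\varepsilon^2$ from uniform initiators, up to logarithmic factors. For untraced cascades from a single initiator, polynomially many suffice. In each case the learned network remains accurate when the prior changes.

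Three questions remain open. First, our upper bound is linear in $k$, and we have no matching lower bound for growing $k$. Second, the polynomial in Theorem 3 has a large degree, far above the lower bound $n^{2/3}$. Third, Proposition 8 uses nodes with a large total infection probability per step. We have not determined whether the results hold in discrete time when that total is bounded by a small constant.
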